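\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\eps{\epsilon}
\def\epsf{\epsilon_f}
\def\epsg{\epsilon_g}
\def\cN{\mathcal{N}}

\begin{document}

\title{The optimal complexity of nonconvex optimization with bounded noise and
Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum improves on the complexity of gradient descent for nonconvex problems,
but guarantees under bounded noise mostly concern gradient-type steps. We
determine the dimension-free complexity of the noisy problem up to absolute
constants. Suppose that the objective has an $L$-Lipschitz gradient, an
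$M$-Lipschitz Hessian and initial gap at most $\Delta$, and that gradient errors
are arbitrary with norm at most $\epsg$. For every $\eps>\epsg$ with
$M\eps\le L^2$ and $\eps^{3/2}$ below a constant multiple of $\Delta\sqrt M$,
reaching a point of gradient norm at most $\eps$ takes
\[
\Theta\left(\frac{\Delta L^{1/2}(M\eps)^{1/4}}{\eps^2-\epsg^2}\right)
\]
evaluations in the worst case. A restarted momentum method attains this bound
without function values. The lower bound holds in high dimension, for
deterministic methods even with exact function values, and for randomized
methods when both noise levels are positive. Our method can also stop at such a
point if the function noise is at most a small multiple of
$(\eps^2-\epsg^2)^{3/4}/\sqrt M$. For $\eps<2\epsg$, no deterministic method with
a dimension-free bound improves this level by more than a constant factor.
\end{abstract}

\section{Introduction}
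\label{sec:intro}

With exact information, the benefit of momentum in smooth nonconvex optimization
is well understood. If the gradient and the Hessian are Lipschitz continuous,
accelerated and heavy-ball methods with restarts find a point of gradient norm at
most $\eps$ in $O(\eps^{-7/4})$ evaluations~\cite{LL,MT1,MT2}, which removes a
logarithm from the bound of~\cite{CDHS17}. This order was recently shown to be
optimal for deterministic~\cite{Zhou} and randomized~\cite{Zhang} methods.

Much less is known when function values and gradients carry arbitrary errors of
size at most $\epsf$ and $\epsg$. Line search, trust-region and quasi-Newton
methods have been adapted to such errors~\cite{BCS21,SN,XBN}; see~\cite{BCS26} for
a recent account. Berahas, O'Neill and Royer~\cite{BOR}, building on~\cite{CR},
use restarts to give guarantees to nonlinear conjugate gradient and quasi-Newton
directions. Their result needs only a Lipschitz gradient, and it allows an
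additional relative error. However, their bound contains a term of order
$\epsg^{-2}$, their tolerance exceeds $17\epsg$, and they require
$\epsf=O(\epsg^2)$. They point out that it is not known whether advanced
directions can have better guarantees than gradient steps, and that noise makes
the question harder. Indeed, accelerated methods can accumulate errors even on
convex problems~\cite{DGN,VGDS}, whereas gradient descent reaches every tolerance
$\eps>\epsg$ (see, e.g.,~\cite{AS}). One could thus expect acceleration to fade as
$\eps$ approaches $\epsg$.

In this work, we show that it does not, and we find the exact price of the noise.
Let $L$ and $M$ be the Lipschitz constants of the gradient and the Hessian, and
let $\Delta$ bound the initial gap. For $\epsg<\eps\le L^2/M$, define
\begin{equation}
\label{eq:N}
\tau:=\sqrt{\eps^2-\epsg^2},\qquad
\cN:=\frac{\Delta L^{1/2}(M\eps)^{1/4}}{\tau^2}
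=\frac{\Delta L^{1/2}M^{1/4}\eps^{-7/4}}{1-\epsg^2/\eps^2}.
\end{equation}
When $\Delta$ exceeds an absolute constant times $\eps^{3/2}/\sqrt M$, our results
are as follows.
\begin{enumerate}
\item A restarted momentum method reaches a point of gradient norm at most $\eps$
with $O(\cN)$ gradient estimates and no function values
(Theorem~\ref{th:upper}). A backtracking variant has the same dependence on $\eps$
and $\epsg$ without knowing $L$ or $M$, provided $\epsf=O(\tau^2/\sqrt\eps)$
(Corollary~\ref{co:back}).
\item In high dimension, every deterministic method needs $\Omega(\cN)$
evaluations, even if $\epsf=0$. So does every randomized method if
$\epsf,\epsg>0$ (Theorem~\ref{th:lower}).
\item Our method can also recognize a solution and stop if
$\epsf\le\tau^{3/2}/(48\sqrt M)$. If $\epsf\ge4\tau^{3/2}/\sqrt M$ and
$\eps<2\epsg$, no deterministic method can do so in a number of evaluations
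independent of the dimension (Theorems~\ref{th:upper} and~\ref{th:stop}).
\end{enumerate}
Bounded noise therefore multiplies the optimal noiseless complexity by
$(1-\epsg^2/\eps^2)^{-1}$, up to constants. We know of no earlier accelerated
bound for this class that holds for all $\eps>\epsg$, and of no earlier lower bound
with this dependence on the noise. We treat absolute errors only, and our
directions use prescribed momentum coefficients rather than a classical conjugate
gradient or quasi-Newton formula.

Several of our tools come from earlier work. Restarting after a large movement
and returning an average is due to Li and Lin~\cite{LL}. Marumo and
Takeda~\cite{MT1,MT2} analyze momentum through the trapezoidal rule and a
Jensen-type inequality. Momentum that decreases toward a fixed horizon appears in
the convex method of Kim and Fessler~\cite{KF}, and lengthened differences appear
in~\cite{XBN}. The new ingredient in the upper bound is a decrease inequality in
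which $\eps^2$ and $\epsg^2$ have \emph{the same coefficient}. Any loss at this
point would confine the result to $\eps\ge C\epsg$ with $C>1$.

The lower bound uses chains of coordinates and rotations as
in~\cite{CDHS20,CDHS21,Zhou}, and it uses noise to conceal coordinates, as is done
for unbiased oracles in~\cite{ACD}. Concealing a fixed slope $\epsg$ in an extra
coordinate would only give the order $\tau^{-7/4}$. We obtain
$\eps^{1/4}\tau^{-2}$ by letting the concealed slope depend on the other
variables.

Section~\ref{sec:algo} presents the problem and the method, and
Section~\ref{sec:upper} analyzes its complexity. Section~\ref{sec:lower} proves the
lower bounds, and Section~\ref{sec:conc} concludes.

\section{Problem and algorithm}
\label{sec:algo}

We minimize a possibly nonconvex function $\phi:\R^n\to\R$, starting without loss
of generality from the origin. Only estimates $f$ of $\phi$ and $g$ of $\nabla\phi$
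are available. A point $x$ is \emph{$\eps$-stationary} if
$\|\nabla\phi(x)\|\le\eps$ in the Euclidean norm. A method \emph{reaches} such a
point if one of the points it generates is $\eps$-stationary; this is the
criterion of~\cite{BOR}. It \emph{returns} such a point if it stops and designates
one. Under noise, the second task can be harder than the first.

\subsection{Algorithmic framework}

The method works in cycles of at most $T\ge2$ iterations. Given a step size
$\alpha>0$, define for $t=0,\dots,T$
\begin{equation}
\label{eq:coef}
\beta_t:=\frac{T-t}{T-t+5},\qquad a_t:=\frac{\alpha(T-t+2)}{3},\qquad
A:=\sum_{i=0}^{T-1}a_i=\frac{\alpha T(T+5)}{6}.
\end{equation}
A cycle is described in Algorithm~\ref{alg:cycle}. It produces a candidate solution
$\bar x$ and a point $x^+$ from which to restart.

\begin{algorithm}[ht]
\caption{One cycle of momentum with noisy gradients}
\label{alg:cycle}
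\begin{algorithmic}[1]
\item[] \textbf{Inputs:} $x_0\in\R^n$, $\alpha>0$, an integer $T\ge2$, $\eps>0$.
\STATE Set $d_{-1}=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Obtain an estimate $g_t$ of $\nabla\phi(x_t)$ and set
$d_t=-g_t+\beta_td_{t-1}$.
\STATE If $t=T-1$ or $\|d_t\|>2T\eps$, end the cycle with
\[
x^+=x_t+\alpha d_t,\qquad
\bar x=\frac{\sum_{i=0}^t a_ix_i}{\sum_{i=0}^t a_i}.
\]
\STATE Set $x_{t+1}=x_t+\alpha(1+\beta_{t+1})d_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We will see that a cycle has the guarantee of a single gradient step of size $A$.
Since $A$ grows like $T^2$ and the cycle costs at most $T$ estimates, this yields
acceleration.

\subsection{Algorithmic instances}

We consider three ways of linking cycles. The first cycle always starts at the
origin, and $\tau$ is given by~\eqref{eq:N}.

\paragraph{Basic method.} Each cycle starts from the point $x^+$ of the previous
one, with
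\begin{equation}
\label{eq:param}
\alpha=\frac1{5L},\qquad
T=\text{the largest integer such that }T(T+5)\le\frac{15L}{\sqrt{M\eps}}.
\end{equation}
This method uses neither function values nor the value of $\epsg$.

\paragraph{Terminating method.} We add a test after each cycle of the basic method.
Let $s=x^+-x_0$, $y=(x_0+x^+)/2$, $\rho=\sqrt{\tau/M}$ and
$\lambda=\max\{1,\rho/\|s\|\}$. The decrease is estimated by
\[
\widehat D:=\frac{f(y-\lambda s/2)-f(y+\lambda s/2)}{\lambda},
\]
with $\widehat D:=0$ if $s=0$. The method stops and returns $\bar x$ if
\begin{equation}
\label{eq:test}
\widehat D<\tfrac14A\tau^2+\tfrac18\tau\|s\|.
\end{equation}

\paragraph{Backtracking method.} Fix $T\ge2$ and an initial step size $\alpha_0>0$.
A cycle is accepted if $f(x_0)-f(x^+)\ge\frac38A\tau^2$, and the next one then
starts from $x^+$ with the same $\alpha$. Otherwise, $\alpha$ is halved and the next
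cycle starts from $x_0$ again. This method uses neither $L$ nor $M$.

\section{Complexity analysis}
\label{sec:upper}

Section~\ref{ssec:dec} bounds the decrease over one cycle, and
Section~\ref{ssec:main} derives the complexity bounds.

\subsection{Assumptions and decrease guarantees}
\label{ssec:dec}

\begin{assumption}
\label{as:phi}
The function $\phi$ is twice differentiable, $\nabla\phi$ is $L$-Lipschitz,
$\nabla^2\phi$ is $M$-Lipschitz in the operator norm, and
$\phi(0)-\inf\phi\le\Delta$, where $L,M,\Delta>0$.
\end{assumption}

\begin{assumption}
\label{as:noise}
All estimates satisfy $\|g(x)-\nabla\phi(x)\|\le\epsg$ and
$|f(x)-\phi(x)|\le\epsf$. The errors are otherwise arbitrary, and may depend on the
history of the method.
\end{assumption}

Assumption~\ref{as:phi} gives the standard error bounds for the trapezoidal and
midpoint rules,
\begin{align}
\left|\phi(x+v)-\phi(x)-\tfrac12(\nabla\phi(x)+\nabla\phi(x+v))^\top v\right|
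&\le\tfrac M{12}\|v\|^3,\label{eq:trap}\\
\left|\phi(x+v/2)-\phi(x-v/2)-\nabla\phi(x)^\top v\right|
&\le\tfrac M{24}\|v\|^3.\label{eq:mid}
\end{align}
Moreover, if $\bar x=\sum_t\pi_tx_t$ is a convex combination, expanding
$\nabla\phi$ around $\bar x$ gives
\begin{equation}
\label{eq:jensen}
\Big\|\nabla\phi(\bar x)-\sum_t\pi_t\nabla\phi(x_t)\Big\|
\le\frac M2\sum_t\pi_t\|x_t-\bar x\|^2.
\end{equation}

We now fix one cycle, and denote its last index by $K\le T-1$. Write
\[
G_t:=\nabla\phi(x_t),\qquad e_t:=g_t-G_t,\qquad q_t:=\alpha(d_t+\beta_td_{t-1}).
\]
The steps $v_t$ and the dissipated energies $E_t$ are
\[
v_t:=\alpha(1+\beta_{t+1})d_t,\qquad
E_t:=\alpha(1-\beta_{t+1}^2)\|d_t\|^2\qquad\text{for }t<K,
\]
together with $v_K:=\alpha d_K$ and $E_K:=\alpha\|d_K\|^2$. Let $E:=\sum_tE_t$. In
this subsection, sums run over $t=0,\dots,K$ unless stated otherwise. The first
lemma is purely algebraic.

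\begin{lemma}
\label{le:alg}
For any vectors $g_t$, we have
\begin{equation}
\label{eq:alg}
\sum_tg_t^\top q_t=-E,\qquad
\sum_t\frac{\|q_t\|^2}{2a_t}\le\frac7{10}E,\qquad
\Big(\sum_t\|v_t\|\Big)^2\le\frac65AE.
\end{equation}
If $K=T-1$, then also $\sum_tq_t=-\sum_ta_tg_t$.
\end{lemma}

\begin{proof}
Since $g_t=\beta_td_{t-1}-d_t$, we have
$g_t^\top q_t=\alpha(\beta_t^2\|d_{t-1}\|^2-\|d_t\|^2)$. Summing gives the first
relation.

For a given $t$, let $r=T-t-1\ge0$, so that $\beta_{t+1}=r/(r+5)$. By the
Cauchy--Schwarz inequality,
$\|q_t\|^2\le\alpha^2(1+\beta_t)(\|d_t\|^2+\beta_t\|d_{t-1}\|^2)$. After inserting
this bound in the second sum of~\eqref{eq:alg}, the coefficient of
$\alpha\|d_t\|^2$ is at most
\[
\frac{3(1+\beta_t)}{2(r+3)}+\frac{3\beta_{t+1}(1+\beta_{t+1})}{2(r+2)}
\le\frac74\,\frac{1+\beta_{t+1}}{r+5}\left(\frac{r+5}{r+3}+\frac r{r+2}\right)
\le\frac7{10}(1-\beta_{t+1}^2).
\]
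The first inequality uses $1+\beta_t\le\frac76(1+\beta_{t+1})$, which holds because
$\beta_t-\beta_{t+1}\le\frac16$. The second uses $1-\beta_{t+1}=5/(r+5)$ and the
fact that the sum in parentheses is at most $2$. This proves the second relation.

Since $(1+\beta_{t+1})/(1-\beta_{t+1})=(2r+5)/5\ge1$, every $t\le K$ satisfies
\begin{equation}
\label{eq:vE}
\|v_t\|^2\le\frac{\alpha(2r+5)}5E_t.
\end{equation}
The third relation follows from the Cauchy--Schwarz inequality and
$\sum_{r=0}^{T-1}(2r+5)=T(T+4)\le6A/\alpha$.

Finally,
\[
a_t-a_{t+1}\beta_{t+1}=\frac\alpha3\left(r+3-\frac{r(r+2)}{r+5}\right)
=\alpha(1+\beta_{t+1}).
\]
If $K=T-1$, then $\beta_{K+1}=0$, so both $-\sum_ta_tg_t$ and $\sum_tq_t$ are equal
to $\sum_t\alpha(1+\beta_{t+1})d_t$.
\end{proof}

The next lemma is the key to all our upper bounds.

\begin{lemma}
\label{le:dec}
Let Assumptions~\ref{as:phi} and~\ref{as:noise} hold, and suppose that
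\begin{equation}
\label{eq:abar}
\alpha\le\bar\alpha:=\min\left\{\frac1{5L},\ \frac3{T(T+5)\sqrt{M\eps}}\right\}.
\end{equation}
If the point $\bar x$ produced by Algorithm~\ref{alg:cycle} is not
$\eps$-stationary, then
\begin{equation}
\label{eq:dec}
\phi(x_0)-\phi(x^+)\ge\frac A2(\eps^2-\epsg^2)+\frac{\|x^+-x_0\|^2}{16A}.
\end{equation}
\end{lemma}

\begin{proof}
Let $t<K$ and $\beta=\beta_{t+1}$. Since $\|G_{t+1}-G_t\|\le L\|v_t\|$ and
$L\alpha\le\frac15$,
\begin{align*}
\tfrac12(G_t+G_{t+1})^\top v_t
&=\alpha(G_t+\beta G_{t+1})^\top d_t+\tfrac\alpha2(1-\beta)(G_{t+1}-G_t)^\top d_t\\
&\le\alpha(G_t+\beta G_{t+1})^\top d_t+\tfrac1{10}E_t.
\end{align*}
The cycle did not end at iteration $t$, so $\|v_t\|\le4\alpha T\eps$.
By~\eqref{eq:vE}, \eqref{eq:abar} and $T\ge2$,
\[
\frac M{12}\|v_t\|^3\le\frac{M\eps\alpha^2T(2T+3)}{15}E_t
\le\frac{3(2T+3)}{5T(T+5)^2}E_t\le\frac1{20}E_t.
\]
For the last step, the Lipschitz continuity of the gradient gives
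$\phi(x^+)-\phi(x_K)\le\alpha G_K^\top d_K+\frac1{10}E_K$. We
apply~\eqref{eq:trap} to the other steps, sum, and use Lemma~\ref{le:alg} to obtain
\[
\phi(x^+)-\phi(x_0)\le\sum_tG_t^\top q_t+\frac3{20}E
=-\frac{17}{20}E-\sum_te_t^\top q_t.
\]
We treat the noise by completing the square:
\[
-\sum_te_t^\top q_t=\sum_t\frac{a_t}2\|e_t\|^2+\sum_t\frac{\|q_t\|^2}{2a_t}-W,
\qquad W:=\sum_t\frac{a_t}2\Big\|e_t+\frac{q_t}{a_t}\Big\|^2.
\]
The second relation in~\eqref{eq:alg} then gives
\begin{equation}
\label{eq:energy}
\phi(x_0)-\phi(x^+)\ge\frac3{20}E+W-\frac A2\epsg^2.
\end{equation}
We claim that
\begin{equation}
\label{eq:claim}
W+\frac3{40}E\ge\frac A2\eps^2.
\end{equation}

Suppose first that $K<T-1$. Then $\|d_K\|>2T\eps$, and
\[
E\ge4\alpha T^2\eps^2=\frac{24T}{T+5}A\eps^2\ge\frac{48}7A\eps^2.
\]
Since $W\ge0$, the claim holds.

Suppose now that $K=T-1$, and let $\bar G:=A^{-1}\sum_ta_tG_t$. The last statement
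of Lemma~\ref{le:alg} gives $\sum_t(a_te_t+q_t)=-A\bar G$. By convexity of the
squared norm, $W\ge\frac A2\|\bar G\|^2$. The iterates lie on a polygonal path of
length $\sum_t\|v_t\|$, hence within half that length of its midpoint. Their
weighted mean squared distance to $\bar x$ is at most that to the midpoint.
Thus~\eqref{eq:jensen} and~\eqref{eq:alg} yield
\[
\|\bar G\|\ge\|\nabla\phi(\bar x)\|-\frac M8\Big(\sum_t\|v_t\|\Big)^2
\ge\eps-\frac3{20}MAE.
\]
We have $\|\bar G\|^2\ge2\eps\|\bar G\|-\eps^2$, and $M\eps A^2\le\frac14$
by~\eqref{eq:abar}. Therefore
\[
W\ge\frac A2\eps^2-\frac3{20}M\eps A^2E\ge\frac A2\eps^2-\frac3{80}E,
\]
and the claim holds in this case as well.

By~\eqref{eq:energy} and~\eqref{eq:claim}, the decrease is at least
$\frac A2(\eps^2-\epsg^2)+\frac3{40}E$. The result follows from
$\|x^+-x_0\|^2\le\frac65AE$.
\end{proof}

\subsection{Main results}
\label{ssec:main}

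\begin{theorem}
\label{th:upper}
Let Assumptions~\ref{as:phi} and~\ref{as:noise} hold, let $\epsg<\eps\le L^2/M$, and
define $\tau$ and $\cN$ by~\eqref{eq:N}.
\begin{enumerate}
\item[(i)] The basic method reaches an $\eps$-stationary point using at most
\[
16\,\cN+4L^{1/2}(M\eps)^{-1/4}
\]
gradient estimates and no function estimates.
\item[(ii)] If $\epsf\le\tau^{3/2}/(48\sqrt M)$, the terminating method returns an
$\eps$-stationary point using at most $32\,\cN+4L^{1/2}(M\eps)^{-1/4}$ gradient
estimates. The number of function estimates obeys the same bound.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $M\eps\le L^2$, the parameters~\eqref{eq:param} satisfy $T\ge2$
and~\eqref{eq:abar}. Moreover, $T^2\le15L/\sqrt{M\eps}<(T+1)(T+6)\le(T+5)^2$, so
\begin{equation}
\label{eq:TA}
T\le4L^{1/2}(M\eps)^{-1/4},\qquad\frac TA=\frac{30L}{T+5}\le8L^{1/2}(M\eps)^{1/4}.
\end{equation}
By Lemma~\ref{le:dec}, at most $2\Delta/(A\tau^2)$ cycles precede the first one whose
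point $\bar x$ is $\eps$-stationary. Each cycle uses at most $T$ gradient estimates,
so~\eqref{eq:TA} proves (i).

For (ii), let $D:=\phi(x_0)-\phi(x^+)$. If $\|s\|\ge\rho$, then
$|\widehat D-D|\le2\epsf\le2\epsf\|s\|/\rho$. If $0<\|s\|<\rho$, we
apply~\eqref{eq:mid} at $y$ with $v=s$ and with $v=\lambda s$. In all cases,
\[
|\widehat D-D|\le\left(\frac{2\epsf}\rho+\frac{M\rho^2}{12}\right)\|s\|
\le\frac\tau8\|s\|.
\]
If $\bar x$ is not $\eps$-stationary, then~\eqref{eq:dec} and the
arithmetic--geometric mean inequality give $D\ge\frac14A\tau^2+\frac14\tau\|s\|$,
so~\eqref{eq:test} fails. The method can therefore only return an $\eps$-stationary
point. Conversely, whenever~\eqref{eq:test} fails we have $D\ge\frac14A\tau^2$, and
this happens at most $4\Delta/(A\tau^2)$ times. Each cycle uses at most $2\le T$
function estimates, and~\eqref{eq:TA} completes the proof.
\end{proof}

Lemma~\ref{le:dec} also covers the case of unknown Lipschitz constants.

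\begin{corollary}
\label{co:back}
Let Assumptions~\ref{as:phi} and~\ref{as:noise} hold with $\eps>\epsg$. Let
$\alpha_{\min}:=\min\{\alpha_0,\bar\alpha/2\}$ and
$A_{\min}:=\alpha_{\min}T(T+5)/6$, and suppose that $\epsf\le A_{\min}\tau^2/16$.
Then the backtracking method reaches an $\eps$-stationary point using at most
\[
\frac{24\Delta}{\alpha_{\min}(T+5)\tau^2}
+T\left(1+\log_2\frac{\alpha_0}{\alpha_{\min}}\right)
\]
gradient estimates.
\end{corollary}

\begin{proof}
Consider the cycles that precede the first $\eps$-stationary point $\bar x$. By
Lemma~\ref{le:dec}, any of them with $\alpha_{\min}\le\alpha\le\bar\alpha$ is
accepted. By induction, $\alpha\ge\alpha_{\min}$ throughout, and at most
$\log_2(\alpha_0/\alpha_{\min})$ cycles are rejected. An accepted cycle decreases
$\phi$ by at least $\frac38A\tau^2-2\epsf\ge\frac14A_{\min}\tau^2$, so at most
$4\Delta/(A_{\min}\tau^2)$ cycles are accepted.
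\end{proof}

\begin{remark}
For $\eps\le1$ and $T=\lceil2\eps^{-1/4}\rceil$, we have
$\bar\alpha\ge\min\{1/(5L),1/(8\sqrt M)\}$. Corollary~\ref{co:back} then gives
$O(\eps^{1/4}/\tau^2)$ estimates under a condition $\epsf=O(\tau^2/\sqrt\eps)$, with
constants depending on $L$, $M$, $\Delta$ and $\alpha_0$. If $\eps$ is any fixed
multiple of $\epsg$ greater than one, these read $O(\epsg^{-7/4})$ and
$\epsf=O(\epsg^{3/2})$. The corresponding orders in~\cite{BOR}, where no Lipschitz
Hessian is assumed, are $\epsg^{-2}$ and $\epsg^2$.
\end{remark}

\section{Lower bounds}
\label{sec:lower}

We now show that Theorem~\ref{th:upper} is optimal up to constants. A
\emph{method} in $\R^n$ queries points $X_1,X_2,\dots$ and receives a function
estimate and a gradient estimate at each of them. Each query is an arbitrary
function of the previous answers or, for a randomized method, a measurable function
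of these answers and of a random seed. When studying the task of reaching a point,
we count candidate solutions as queries. An \emph{instance} consists of a function
satisfying Assumption~\ref{as:phi} and an oracle satisfying
Assumption~\ref{as:noise}.

\subsection{Setup}

Let $J,m,\ell$ be positive integers and $N:=Jm\ell$. We divide the coordinates of
$x\in\R^{3N}$ into $J$ consecutive \emph{stages}, and each stage into $m$ consecutive
\emph{paths} of $3\ell$ coordinates. Let $u_j$ be the unit vector that is constant
and positive on stage $j$ and zero elsewhere. Let $Q$ be the orthogonal projector
that subtracts from each path its mean. Let $S$ be the symmetric matrix defined by
\[
x^\top Sx=16\ell^2\sum(x_{i+1}-x_i)^2,
\]
where the sum is over pairs of consecutive coordinates in the same path. The
nonzero eigenvalues of the Laplacian of a path with $3\ell$ nodes lie between
$4\sin^2(\pi/(6\ell))\ge4/(9\ell^2)$ and $4$. Hence
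\begin{equation}
\label{eq:S}
7Q\preceq S\preceq64\ell^2Q,\qquad Su_j=0.
\end{equation}

We add one coordinate, write $z=(x,y)\in\R^{3N}\times\R$, and identify $x$ with
$(x,0)$. For each path and each $k\in\{\ell,\dots,2\ell-1\}$, consider the subspace
spanned by the coordinates of all earlier paths and the first $k$ coordinates of
this path, which we call the \emph{current} path. This gives $N$ nested subspaces
$V_1\subset\dots\subset V_N$. Let $V_{N+1}:=\R^{3N}\times\{0\}$, and let $P_t$ be
the orthogonal projector onto $V_t$. Note that $SV_t\subset V_{t+1}$.

Fix two nondecreasing $C^\infty$ functions $\sigma,\Lambda:\R\to[0,\infty)$ with
compactly supported derivatives, such that
\[
\sigma=0\text{ on }(-\infty,0],\qquad\sigma=1\text{ on }[1,\infty),\qquad
\Lambda'=2\text{ on }[-3,3].
\]
Constants that depend only on fixed auxiliary functions such as these are called
absolute. Our hard functions are built from
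\begin{equation}
\label{eq:Psi}
\Psi(x,y):=\tfrac12x^\top Sx-H(x)+p(x)\sin y,\qquad
H(x):=\sum_{j=1}^J\sigma(\hat b_{j-1}^\top x)\,\Lambda(b_j^\top x),
\end{equation}
with the convention $\hat b_0^\top x:=1$. The vectors $b_j,\hat b_j$ will be
supported on stage $j$ and have norm at most $\sqrt3$. The function $p$ will be
smooth, with $p$ and its first three derivatives bounded by absolute constants.

For $v\in\R^{3N}$, let $v^j$ be its restriction to stage $j$, with $v^0=0$. For
$k\in\{2,3,4\}$, the $k$th derivative of $H$ along $v$ is bounded by an absolute
constant times $\sum_j(\|v^{j-1}\|+\|v^j\|)^k\le2^k\|v\|^k$. Thus $\nabla^2H$,
$\nabla^3H$ and $\nabla^4H$ are bounded by absolute constants. Consequently, there is
an absolute constant $C_0\ge1$ such that
\begin{equation}
\label{eq:reg}
\Psi(0)\le0,\qquad\Psi\ge-C_0J,\qquad1+\|\nabla^2\Psi\|\le C_0\ell^2,\qquad
\|\nabla^3\Psi\|\le C_0.
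\end{equation}

We call $\Psi$ \emph{$(\gamma,\delta)$-hard} if, for all $t\le N$ and $z\in V_t$,
\begin{equation}
\label{eq:hard}
\|z+\nabla\Psi(z)\|\ge\gamma\qquad\text{and}\qquad
\|(I-P_{t+1})\nabla\Psi(z)\|\le\delta.
\end{equation}
In words, the gradient of $\frac12\|z\|^2+\Psi(z)$ is large on $V_t$, and an error
of size $\delta$ conceals everything beyond $V_{t+1}$. We call a function $F$ on
$\R^n$ \emph{normalized} if it satisfies Assumption~\ref{as:phi} with
$(L,M,\Delta)=2C_0(\ell^2,1,J)$.

\begin{lemma}
\label{le:lift}
Let $\Psi$ be $(\gamma,\delta)$-hard.
\begin{enumerate}
\item[(i)] Let $n\ge4N+1$. For every deterministic method, there are a normalized
function $F$ and an oracle with exact values and gradient errors at most $\delta$,
such that $\|\nabla F(X_t)\|\ge\gamma$ for all $t\le N$.
\item[(ii)] Let $\eta>0$ and let $n$ be large enough. For every randomized method,
there are a normalized function $F$ and an oracle with value errors at most $\eta$
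and gradient errors at most $\delta+\eta$, such that, with probability at least
$\frac12$, $\|\nabla F(X_t)\|\ge\gamma-\eta$ for all $t\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $F(X)=\frac12\|X\|^2+\Psi(U^\top X)$, where $U\in\R^{n\times(3N+1)}$ has
orthonormal columns. This function is normalized by~\eqref{eq:reg}. We choose $U$ as
the method runs. After query $t$, we choose the columns that correspond to
$V_{t+1}$ and are not yet fixed, orthogonal to the earlier columns and to
$X_1,\dots,X_t$. After query $N$, we choose the last column in the same way. This is
possible since $n\ge4N+1$. Then $z_t:=U^\top X_t$ lies in $V_t$, and the answers
\[
f=\tfrac12\|X_t\|^2+\Psi(z_t),\qquad g=X_t+UP_{t+1}\nabla\Psi(z_t)
\]
depend only on columns that are already fixed. The value is exact. By~\eqref{eq:hard},
the gradient error is at most $\delta$, and
$\|\nabla F(X_t)\|\ge\|U^\top\nabla F(X_t)\|\ge\gamma$. Later queries are answered
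exactly.

(ii) For $\iota\in(0,1)$, let $R=e^{1/\iota}$ and
$\omega(X)=1-\sigma(\iota\log\|X\|-1)$, with $\omega(0)=1$. Then $\omega=1$ for
$\|X\|\le R$, $\omega=0$ for $\|X\|\ge R^2$, and
$\|\nabla^k\omega(X)\|=O(\iota\|X\|^{-k})$ for $k=1,2,3$. In this proof, implied
constants may depend on $\Psi$, but not on $\iota$, $n$ or $U$. Define
\[
F(X)=\tfrac12\|X\|^2+\omega(X)\Psi(U^\top X).
\]
For $\|X\|\ge1$ and $k=0,1,2$, we have
$\|\nabla^k\Psi(U^\top X)\|=O(\|X\|^{2-k})$. The terms of $\nabla^2F$ and
$\nabla^3F$ that contain a derivative of $\omega$ are therefore $O(\iota)$. Since
$S\succeq0$ and the other terms of $\Psi$ have bounded gradients, we also have
$X^\top\nabla F(X)\ge(1-O(\iota))\|X\|^2-O(\|X\|)$. We fix $\iota$ so small that $F$
is normalized and $\|\nabla F(X)\|\ge\gamma$ whenever $\|X\|\ge R$.

For $t\le N$, let $z_t:=P_tU^\top X_t$ and define the ideal answers
\[
f=\tfrac12\|X_t\|^2+\omega(X_t)\Psi(z_t),\qquad
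g=X_t+\Psi(z_t)\nabla\omega(X_t)+\omega(X_t)UP_{t+1}\nabla\Psi(z_t).
\]
Call query $t$ \emph{good} if $\|X_t\|\ge R^2$ or $\|U^\top X_t-z_t\|\le\iota'$. The
functions $\Psi$ and $\nabla\Psi$ are uniformly continuous on the ball of radius
$R^2$. By~\eqref{eq:hard}, we can thus fix $\iota'>0$, independent of $n$ and $U$,
such that at every good query the ideal answers have the stated accuracy and
$\|\nabla F(X_t)\|\ge\gamma-\eta$.

Draw $U$ uniformly at random and give the method the ideal answers. Then $X_t$ is a
function of the seed and of $UP_t$. Given these, each remaining column of $U$ is
uniform on the unit sphere of a subspace of dimension at least $n-3N$. By Markov's
inequality, query $t$ fails to be good with probability at most
$(3N+1)R^4/((n-3N)\iota'^2)$. For large $n$, all $N$ queries are therefore good with
probability at least $\frac12$, and by averaging this holds for some fixed $U$. The
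required oracle gives the ideal answers at good queries with $t\le N$, and exact
answers otherwise.
\end{proof}

\subsection{Results in the noiseless setting}

When $\epsg/\eps$ is bounded away from one, the desired bound is of the same order
as the noiseless bound, which is due to Zhou~\cite{Zhou} and, for randomized methods,
to Zhang et al.~\cite{Zhang}. We include a short argument in our notation so that
the paper is self-contained.

\begin{lemma}
\label{le:noiseless}
Let $m=1$ and $p=0$. Let $b_j$ and $\hat b_j$ be $\sqrt{3/\ell}$ times the indicator
vectors of the first $\ell$ and of the last $\ell$ coordinates of stage $j$,
respectively. Then $\Psi$ is $(\frac14,0)$-hard.
\end{lemma}

\begin{proof}
Let $x\in V_t$, with current path $j$. Then $\hat b_i^\top x=0$ for all $i\ge j$.
Since $\sigma(0)=\sigma'(0)=0$, the vector $\nabla H(x)$ is a combination of
$b_1,\dots,b_j$ and $\hat b_1,\dots,\hat b_{j-1}$, all of which lie in $V_t$. This
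gives the second part of~\eqref{eq:hard}.

For the first part, suppose that $\|x+\nabla\Psi(x)\|<\frac14$. On stage $i$, this
means that
\[
x^i=(I+S)^{-1}(\mu b_i+\hat\mu\hat b_i+r),\qquad\|r\|<\tfrac14,
\]
where $\mu=\sigma(\hat b_{i-1}^\top x)\Lambda'(b_i^\top x)\ge0$ and $\hat\mu\ge0$.
For $b,b'\in\{b_i,\hat b_i\}$, we have $b^\top u_i=1$ and $\|Qb\|^2=2$,
so~\eqref{eq:S} gives $|b^\top(I+S)^{-1}b'-1|\le\frac14$. Also,
$|b^\top(I+S)^{-1}r|\le\frac12$. Both $b_i^\top x$ and $\hat b_i^\top x$ thus lie in
\[
\left[\tfrac34(\mu+\hat\mu)-\tfrac12,\ \tfrac54(\mu+\hat\mu)+\tfrac12\right].
\]
Assume that $\hat b_{i-1}^\top x\ge1$. If $\mu+\hat\mu<2$, then $|b_i^\top x|\le3$,
which gives $\mu=2$, a contradiction. Hence $\mu+\hat\mu\ge2$ and
$\hat b_i^\top x\ge1$. By induction, $\hat b_J^\top x\ge1$, which is impossible for
$x\in V_N$.
\end{proof}

\subsection{Results in noisy settings}

Noise allows us to put $m$ paths in each stage and to make the method traverse them
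one at a time. This multiplies $N$ by $m$ and leaves~\eqref{eq:reg} unchanged. The
difficulty is that the squared norms of the gradient and of its concealed part must
stay on opposite sides of a window of width about $1/m$. The slope $p(x)$ in the
last coordinate is designed for this purpose.

Take $b_j=\hat b_j=u_j$, and write $\xi_j=u_j^\top x$, with $\xi_0=1$. Then
\[
w(x):=\nabla H(x)=\sum_{j=1}^J\mu_ju_j,\qquad
\mu_j=\sigma(\xi_{j-1})\Lambda'(\xi_j)+\sigma'(\xi_j)\Lambda(\xi_{j+1}),
\]
where the second term is absent for $j=J$. We have $0\le\mu_j\le\bar\mu$ for an
absolute constant $\bar\mu$. Fix a nondecreasing $C^\infty$ function $\chi$ such that
$\chi(s)\le s$ for all $s$, $\chi(s)=s$ for $s\le2\bar\mu^2+1$, and $\chi$ is constant
for $s\ge2\bar\mu^2+2$. Define
\begin{equation}
\label{eq:p}
\Gamma:=\sqrt{2\bar\mu^2+3},\qquad\Theta(x):=\|x-w(x)\|^2+\|Qx\|^2,\qquad
p(x):=\sqrt{\Gamma^2-\chi(\Theta(x))}.
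\end{equation}
Then $1\le p\le\Gamma$. The map $x\mapsto(x-w(x),Qx)$ has derivatives of orders one
to three bounded by absolute constants. The function $p$ is the composition of this
map with a smooth radial function that is constant outside a ball, so $p$ has the
bounds required in~\eqref{eq:Psi}.

\begin{lemma}
\label{le:noisy}
With these choices, $\Psi$ is $\big(\Gamma,\sqrt{\Gamma^2-1/(3m)}\big)$-hard for
every $m\ge1$.
\end{lemma}

\begin{proof}
Let $z=(x,0)\in V_t$ and $w=w(x)$, so that $\nabla\Psi(z)=(Sx-w,\,p(x))$.
By~\eqref{eq:S}, $Sw=0$ and $2S\succeq Q$. Hence
\[
\|z+\nabla\Psi(z)\|^2\ge\|x-w\|^2+2x^\top Sx+p(x)^2\ge\Theta(x)+p(x)^2\ge\Gamma^2.
\]
This is the first part of~\eqref{eq:hard}.

For the second part, we write $\Theta(x)=h+\nu$ with
\[
h:=\|(I-P_t)w\|^2,\qquad\nu:=\|x-P_tw\|^2+\|Qx\|^2.
\]
Let $j$ be the stage that contains the current path. Then $\xi_i=0$ for $i>j$, so
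$\mu_i=0$ for $i\ge j+2$, and $h\le2\bar\mu^2$. We show that $\nu\ge1/(3m)$ by
distinguishing three cases.

\emph{Case 1: $\xi_i<1$ for some $i<j$.} Take the smallest such $i$, so that
$\sigma(\xi_{i-1})=1$. Either $\xi_i<-3$, or $\xi_i\in[-3,1)$ and $\mu_i\ge2$. Since
$u_i\in V_t$, in both situations $u_i^\top(x-P_tw)=\xi_i-\mu_i\le-1$. Thus $\nu\ge1$.

\emph{Case 2: $\xi_{j-1}\ge1$ and $\mu_j<2$.} Then $|\xi_j|>3$, while
$0\le u_j^\top P_tw\le\mu_j<2$. Thus $|u_j^\top(x-P_tw)|\ge1$ and $\nu\ge1$.

\emph{Case 3: $\mu_j\ge2$.} Let $x'$ and $w'$ be the restrictions of $x$ and $P_tw$
to the current path. At least $\ell$ entries of $w'$ equal $\mu_j/\sqrt{3\ell m}$, so
$\|w'\|^2\ge4/(3m)$. At most $2\ell$ of the $3\ell$ entries of $x'$ are nonzero, so
the Cauchy--Schwarz inequality gives $\|Qx'\|^2\ge\frac13\|x'\|^2$. Therefore
\[
\nu\ge\|x'-w'\|^2+\tfrac13\|x'\|^2\ge\tfrac14\|w'\|^2\ge\frac1{3m}.
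\]

Since $Sx\in V_{t+1}$ and $\chi$ is nondecreasing, we conclude that
\[
\|(I-P_{t+1})\nabla\Psi(z)\|^2\le h+p(x)^2
\le h+\Gamma^2-\chi\Big(h+\frac1{3m}\Big)=\Gamma^2-\frac1{3m}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{th:lower}
There are absolute constants $c>0$ and $C\ge1$ such that the following holds whenever
$0\le\epsg<\eps\le L^2/M$ and $\Delta\ge C\eps^{3/2}/\sqrt M$.
\begin{enumerate}
\item[(i)] Let $n\ge4\cN+1$. For every deterministic method, there is an instance with
exact function values on which none of the first $c\,\cN$ queries is
$\eps$-stationary.
\item[(ii)] Let $\epsf,\epsg>0$ and let $n$ be large enough. For every randomized
method, there is an instance on which, with probability at least $\frac12$, none of
the first $c\,\cN$ queries is $\eps$-stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $C_0$ valid for both constructions, and let $C_1=12C_0$ and $C=C_1^2$. Set
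\[
\ell=\left\lfloor\frac{L^{1/2}}{(M\eps)^{1/4}}\right\rfloor\ge1,\qquad
J=\left\lfloor\frac{\Delta\sqrt M}{C\eps^{3/2}}\right\rfloor\ge1,\qquad
m_*=\frac{\eps^2}{9\Gamma^2\tau^2}.
\]
If $m_*<1$, we take $m=1$ and use Lemma~\ref{le:noiseless}. Otherwise, we take
$m=\lfloor m_*\rfloor$ and use Lemma~\ref{le:noisy}. In both cases $\Psi$ is
$(\gamma,\delta)$-hard with $\gamma\ge\frac14$, and $m_*/2\le m\le\eps^2/\tau^2$.
Hence
\[
\frac{\cN}{72\,C\,\Gamma^2}\le N=Jm\ell\le\cN.
\]

Let $\theta=\sqrt{\eps^2+\tau^2}/\gamma\le6\eps$ and $\varrho=C_1\sqrt{\eps/M}$. To a
normalized function $F$, we associate $\phi(X)=\theta\varrho F(X/\varrho)$. Since
$2C_0\theta\le C_1\eps$, the Lipschitz constants of $\nabla\phi$ and $\nabla^2\phi$
and the initial gap are at most
\[
\frac{C_1\eps\ell^2}{\varrho}=\sqrt{M\eps}\,\ell^2\le L,\qquad
\frac{C_1\eps}{\varrho^2}\le M,\qquad C_1\eps\varrho J\le\Delta,
\]
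respectively. This scaling multiplies gradients and their errors by $\theta$, and
$\theta\gamma>\eps$. If $m_*<1$, then $\theta\delta=0$. Otherwise,
\[
\theta^2\delta^2=(\eps^2+\tau^2)\left(1-\frac1{3m\Gamma^2}\right)
\le\eps^2+\tau^2-3\tau^2<\epsg^2.
\]
Part (i) follows by applying Lemma~\ref{le:lift}(i) to the rescaled method. If
$\epsf,\epsg>0$, we can choose $\eta>0$ such that $\theta\varrho\eta\le\epsf$,
$\theta(\delta+\eta)\le\epsg$ and $\theta(\gamma-\eta)>\eps$. Part (ii) then follows
from Lemma~\ref{le:lift}(ii).
\end{proof}

\begin{corollary}
\label{co:tight}
Let $\eps\le L^2/M$, $\Delta\ge C\eps^{3/2}/\sqrt M$ and $\epsf\ge0$. Consider the
smallest number of queries within which, in every dimension, some deterministic
method reaches an $\eps$-stationary point on all instances. If $\eps>\epsg$, this
number lies between $c\,\cN$ and $30\,\cN$. If $\eps\le\epsg$, it is infinite.
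\end{corollary}

\begin{proof}
Let $\eps>\epsg$. The condition on $\Delta$ gives $L^{1/2}(M\eps)^{-1/4}\le\cN$, so the
bound of Theorem~\ref{th:upper}(i) is at most $20\,\cN$. That bound charges $T\ge2$
estimates to each cycle, so counting $\bar x$ as a query multiplies it by at most
$\frac32$. The lower bound is Theorem~\ref{th:lower}(i). If $\eps\le\epsg$, we apply
that theorem with noise levels increasing to $\eps$.
\end{proof}

\begin{remark}
If $M\eps>L^2$, or if only the gradient is Lipschitz, gradient descent is optimal. The
standard inequality
$\phi(x-g/L)\le\phi(x)-(\|\nabla\phi(x)\|^2-\epsg^2)/(2L)$ gives the bound
$1+2L\Delta/\tau^2$. Theorem~\ref{th:lower} with $L^2/\eps$ in place of $M$ matches it
when $\Delta\ge C\eps^2/L$.
\end{remark}

Our last result shows that the condition on $\epsf$ in Theorem~\ref{th:upper}(ii) has
the right order when $\eps<2\epsg$.

\begin{theorem}
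\label{th:stop}
Let $\epsg<\eps<2\epsg$, $\eps\le L^2/M$, $\Delta\ge8\eps^{3/2}/\sqrt M$ and
$\epsf\ge4\tau^{3/2}/\sqrt M$. Let $n\ge3$. A deterministic method that returns an
$\eps$-stationary point on every instance in $\R^n$ makes at least $n-2$ queries on
some instance.
\end{theorem}

\begin{proof}
Let $\zeta=\min\{\tau,\epsg\}$. Since $\eps<2\epsg$, we have $3\zeta^2>\tau^2$. Fix a
unit vector $u$, and answer every query with $f=0$ and $g=\zeta u$ until the method
stops or makes its $(n-2)$th query. Let $\hat X$ be the returned point in the first
case, and the origin in the second. Choose a unit vector $u'$ orthogonal to $u$, to
$\hat X$, and to the at most $n-3$ queries that were answered.

Let $r=\sqrt{\zeta/M}$ and $r'=\sqrt{\eps/M}$. Define $\psi$ by $\psi(0)=0$,
$\psi'(s)=\zeta(1+\cos(s/r))$ for $|s|\le\pi r$, and $\psi'(s)=0$ otherwise. Set
\[
\phi(X)=\psi\big(u^\top(X-\hat X)\big)
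+\sqrt{\epsg^2-\zeta^2}\;r'\sin\big(u'^\top X/r'\big).
\]
The two terms depend on orthogonal coordinates. Each has an $M$-Lipschitz second
derivative bounded by $\sqrt{M\eps}\le L$. Moreover,
$|\psi|\le\pi\zeta^{3/2}/\sqrt M\le\epsf$, and the initial gap is at most
$(2\pi+1)\eps^{3/2}/\sqrt M\le\Delta$. Thus Assumption~\ref{as:phi} holds.

At each answered query, $|\phi|\le\epsf$, and the squared gradient error is
$(\psi'-\zeta)^2+\epsg^2-\zeta^2\le\epsg^2$. With exact answers to any later queries,
we obtain an instance. However,
$\|\nabla\phi(\hat X)\|^2=\epsg^2+3\zeta^2>\eps^2$. The method cannot have returned
$\hat X$, so it makes at least $n-2$ queries on this instance.
\end{proof}

\section{Conclusion}
\label{sec:conc}

For nonconvex functions with Lipschitz gradient and Hessian, and for the tolerances of
Corollary~\ref{co:tight}, bounded gradient noise multiplies the optimal
dimension-free complexity by $(1-\epsg^2/\eps^2)^{-1}$, up to absolute constants.
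Momentum with restarts attains this complexity. Its bound improves on that of gradient
descent by a factor of order $(L^2/(M\eps))^{1/4}$, however close $\eps$ is to the
noise level. Function values do not improve the order of complexity of reaching a
solution. For $\eps<2\epsg$, their accuracy determines whether a deterministic method
can return one within a dimension-free number of queries.

The backtracking method is optimal in $\eps$ and $\epsg$, but we have not shown that it
can be made optimal in $L$ and $M$ without knowing them. It would also be interesting
to know whether classical conjugate gradient or quasi-Newton directions can satisfy
an inequality like~\eqref{eq:dec}, and whether the same factor describes the effect of
noise when third derivatives are Lipschitz.

\end{document}
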